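# THE MINIMAX ERROR IN SINGULAR REGRESSION TYPE PROBLEMS AND IN MIXTURES OF REGRESSIONS

Claude

*Autonomous unpublished manuscript*

Suppose that the law of $Y$ given $X=x\in[0,1]^d$ is a mixture of $k$ members of a known family, with weights and parameters that are $q$-smooth in $x$. Components may cross, merge or vanish. For $q>d/4$, the minimax $L_r$ error for the mixing distribution is shown to have exact order $n^{-q/((4k-2)q+d)}$, the order of the lower bound given by the Kullback information. The threshold $d/4$ cannot be lowered uniformly in $k$. For general smooth families with information exponent $K$, the rate $n^{-q/(Kq+d)}$ is achieved when $K\le4$. For every $K>4$, two families with equivalent Kullback informations can have different rates.

*Key words and phrases.* Mixture of regressions, singular Fisher information, minimax risk, minimum distance, Stieltjes transform, Kullback information.

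**1. Introduction.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs with $X_i\in[0,1]^d$, and let the law of $Y_i$ given $X_i=x$ be $P_{\theta(x)}$. The family $\{P_t\}$ is known and $\theta$ is an unknown $q$-smooth function. For a conditional mean in a regular model, the best $L_r$ error has order $n^{-q/(2q+d)}$ [Stone (1982)]. Yatracos (1988) allowed an arbitrary parameter and called this a regression type problem. He showed that if the Kullback information between $P_s$ and $P_t$ is at most $C|s-t|^K$, the error is at least of order
$$n^{-q/(Kq+d)}.\tag{1}$$
His argument needs the inequality only for the pairs in one least favorable set. He attributed the optimality of known estimates to the behavior of the information, whatever the meaning of the parameter. For regular families $K=2$, and a minimum distance estimate achieves (1) [Yatracos (1989)].

We ask whether (1) is the true rate when the Fisher information degenerates, so that $K>2$. The main example is the mixture of regressions, with conditional density $\sum_{i=1}^k w_i(x)f(y|u_i(x))$. Without a covariate, the minimax Wasserstein error for the mixing distribution is $n^{-1/(4k-2)}$ [Heinrich and Kahn (2018), Wu and Yang (2020)]. Estimating the conditional moments at Stone's rate and inverting them therefore gives $n^{-q/((2k-1)(2q+d))}$. Our main result (Theorem 3) is that the minimax rate for $q>d/4$ is
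$$n^{-q/((4k-2)q+d)},\tag{2}$$
with no logarithmic factor. Thus the dimension enters once, rather than $2k-1$ times. We assume no separation of the components, no lower bound on the weights and no smoothness of the unknown design density. For every $q<d/4$, the rate (2) fails for binomial mixtures with $k$ large (Theorem 4).

Such a result cannot follow from the information alone. For smooth families, (1) is always achieved when $K\le4$ (Corollary 1). For each $K>4$, however, two families with equivalent Kullback informations have different minimax rates for all $q$ and $d$ (Theorem 2). Mixtures have $K\ge6$.

The difficulty in (2) is that the moments are needed to the $(2k-1)$th power of the target accuracy, and they vary far more than this inside a window. We estimate instead local averages of the Stieltjes transform of the mixing distribution along polynomial curves. The transform equals $h^\top p$, where $Ap=h$ is a linear system in the moments. Proposition 1 shows that the average of $h^\top p$ can be estimated at the parametric rate, however singular $A$ may be.

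The use of moment matrices and interpolation follows Lindsay (1989) and Wu and Yang (2020). Bias correction by expansions in independent samples goes back to the work described in Nemirovski (2000). The closest results to Proposition 1 are those of Robins, Li, Tchetgen and van der Vaart (2008) and Liu, Mukherjee, Newey and Robins (2017), where the weight corresponding to $A$ is bounded away from zero. The threshold $d/4$ is familiar from Bickel and Ritov (1988) and Birgé and Massart (1995). Theorem 1 applies the testing method of Le Cam (1986) and Birgé (2006), and our negative results use the second moment method of Ingster and Suslina (2003).

Among related papers, Huang, Li and Wang (2013) study local likelihood for mixtures of regressions where the information is nonsingular. Aragam and Yang (2023) prove uniform consistency with an unknown error density, and Ho, Yang and Jordan (2022) obtain singular rates for parametric regression functions. Ray and Schmidt-Hieber (2016) treat a scalar function observed through a link with an irregular point.

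**2. Notation. Tools. General families.** Let $T\subset\mathbb R^m$ be compact and convex, and let $P_t$, $t\in T$, have density $f(y|t)$ with respect to $\nu$. The $X_i$ have density $g$, with $g_0^{-1}\le g\le g_0$. Our estimates use $g_0$ but not $g$, and our lower bounds hold when $g$ is known. The letters $c,C$ denote positive constants that do not depend on $n$, $\theta$ or $g$. We write $\mathrm{KL}$ for the Kullback information, $\chi^2$ for the chi-square divergence, and $H^2(P,P')=1-\int\sqrt{dP\,dP'}$.

DEFINITION. For a function $h$ on a cube, $\|h\|_{(q)}$ is the smallest common bound for its derivatives of order less than $q$, including $h$ itself, and for the Hölder constants, with exponent $q+1-\lceil q\rceil$, of those of order $\lceil q\rceil-1$. The class $\Theta$ consists of all $\theta:[0,1]^d\to T$ with $\|\theta-\theta(0)\|_{(q)}\le L$.

DEFINITION. For a pseudodistance $\rho$ on $T$ and $1\le r<\infty$, the minimax risk is
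$$\mathcal R_n=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\Big(\int\rho(\hat\theta(x),\theta(x))^r\,dx\Big)^{1/r}.$$
In this section $\rho$ is the Euclidean distance.

We use three elementary facts.

(F1) If a cube of side $b$ is rescaled to unit size, each $\theta\in\Theta$ becomes a polynomial of degree less than $q$ with bounded coefficients, plus a remainder with $\|\cdot\|_{(q)}\le Cb^q$.

(F2) A polynomial of bounded degree on a cube has constant sign, and at least half its maximal modulus, on a subcube of proportional side.

(F3) For a bounded number of polynomials $P$ of bounded degree on a cube, there is a point $x_1$ with $|P(x_1)|\ge c\sup|P|$ for all of them.

The first is Taylor's theorem and the second follows from the equivalence of norms. For the third, normalize the nonzero polynomials and maximize the modulus of their product. By compactness the maximum is bounded below.

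We write $\phi_Q$ for the copy on a cube $Q$ of $\prod_l\exp\{-1/(x_l(1-x_l))\}$, extended by zero. All its positive powers are infinitely differentiable.

LE CAM'S LEMMA [Le Cam (1986), Chapter 16]. *Suppose $H^2(P,P')\ge\delta$ for all $P$ in one dominated convex set of probabilities and all $P'$ in another. Then some test between the two sets, based on $n$ independent observations, has both error probabilities at most $e^{-n\delta}$.*

ASSOUAD'S LEMMA [a form of Assouad (1983)]. *Partition $[0,1]^d$ into cubes. On each cube $Q$ take two priors on functions $Q\to T$, such that any choice from their supports, cube by cube, gives an element of $\Theta$. Suppose that $\int_Q\rho(\theta_0,\theta_1)\ge\varepsilon|Q|$ for $\theta_0,\theta_1$ in the respective supports. Suppose also that, with $\theta$ fixed outside $Q$, the two mixture laws of the sample have $\chi^2\le1$. Then $\mathcal R_n\ge\varepsilon/4$.*

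Indeed, the total variation distance is at most $1/2$, so $Q$ contributes at least $\varepsilon|Q|/4$ to the Bayes $L_1$ risk.

Let $\mathcal C(t,a)$ be the set of mixtures of the $P_s$ with $s\in T$ and $|s-t|\le a$.

THEOREM 1. *Suppose that for some $c_0>0$ and all $s,t\in T$,*
$$H^2(P,P')\ge c_0|s-t|^K\quad\text{if }P\in\mathcal C(s,c_0|s-t|),\ P'\in\mathcal C(t,c_0|s-t|).\tag{3}$$
*Then $\mathcal R_n\le Cn^{-q/(Kq+d)}$.*

PROOF. Use cubes of side $b\asymp n^{-1/(Kq+d)}$ and put $\varepsilon=b^q$. Fix a cube $Q$, let $|\cdot|_Q$ be the supremum norm on it, and let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\Theta$. By (F1) and the Arzelà–Ascoli theorem, a ball of radius $u\varepsilon$, $u\ge1$, contains at most $Cu^C$ points of $\mathcal N$.

Associate with $\vartheta\in\mathcal N$ the convex set of laws $g(x)\,dx\,P^x(dy)$ such that $g_0^{-1}\le g\le g_0$ and $P^x\in\mathcal C(\vartheta(x),\varepsilon)$ for $x\in Q$. Suppose $|\vartheta-\vartheta'|_Q=u\varepsilon$ with $u\ge u_0$, a large constant. By (F1) and (F2), $|\vartheta-\vartheta'|\ge cu\varepsilon$ on a subcube of side $cb$. By (3), the two convex sets satisfy $H^2\ge cb^d(u\varepsilon)^K\ge cu^K/n$. Test each such pair by Le Cam's lemma.

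On $Q$, let $\hat\theta$ be the point of $\mathcal N$ that minimizes the largest distance to a point that beats it. Take $\vartheta_0\in\mathcal N$ within $\varepsilon$ of $\theta$. If $|\hat\theta-\vartheta_0|_Q\ge u\varepsilon$ with $u\ge u_0$, then some point at distance at least $u\varepsilon$ beats $\vartheta_0$. This has probability at most $\sum_{j\ge0}C(2^ju)^C\exp\{-c(2^ju)^K\}$. Hence $\mathbb E|\hat\theta-\theta|_Q^r\le C\varepsilon^r$, and we average over the cubes. □

COROLLARY 1. *Suppose $f$ is twice continuously differentiable in $t$, with $\int\sup_t\|\partial_t^2f\|^2/\inf_tf\,d\nu<\infty$. If $H^2(P_s,P_t)\ge c|s-t|^K$ with $K\le4$, then $\mathcal R_n\le Cn^{-q/(Kq+d)}$.*

PROOF. Let $P\in\mathcal C(s,a)$ have a mixing distribution with mean $\bar s$. The linear term of the Taylor expansion at $\bar s$ integrates to zero, so $H(P,P_{\bar s})\le Ca^2$. Thus $H(P,P')\ge c(|s-t|-2a)^{K/2}-Ca^2$ for $P'\in\mathcal C(t,a)$. Since $K\le4$, (3) holds for small $c_0$. □

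To see what happens for $K>4$, we need a rapidly oscillating random function with a fixed marginal law. Cut a cube $Q$ of side $b$ into cells $I$ of side $b'$. Let $\varphi_I$ be rescaled translates of one smooth function, equal to 1 on $I$ and to 0 outside the concentric cube of side $3b'$. With $\alpha_I$ independent and uniform on $[0,2\pi]$, put
$$\xi(x)=\cos\sum_I\alpha_I\varphi_I(x).$$
For $x\in I$ the phase is $\alpha_I$ plus an independent variable. So $\xi(x)$ has the arcsine law, with mean 0 and variance $1/2$, for every $x\in Q$. Its derivatives of order $j$ are bounded by $C_jb'^{-j}$.

LEMMA 1. *Let the densities $f_{x,s}$ and $f_x$ satisfy $\mathbb Ef_{x,\xi(x)}=f_x$ and $\chi^2(f_{x,s},f_x)\le\delta^2$ for $x\in Q$ and $|s|\le1$. Compare the mixture law of the sample under the conditional densities $f_{x,\xi(x)}$ with its law under $f_x$, the two models being equal outside $Q$. Then $1+\chi^2\le\exp(Cn^2\delta^4b^db'^d)$.*

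PROOF. With $\xi'$ an independent copy of $\xi$, we have $1+\chi^2=\mathbb E(1+\Gamma)^n\le\mathbb Ee^{n\Gamma}$, where
$$\Gamma=\int_Q\int\frac{(f_{x,\xi(x)}-f_x)(f_{x,\xi'(x)}-f_x)}{f_x}\,d\nu\;g(x)\,dx.$$
Now $\mathbb E\Gamma=0$, and changing one of the $2(b/b')^d$ phases changes $\Gamma$ by at most $C\delta^2b'^d$. The bounded differences inequality for moment generating functions gives the result. □

THEOREM 2. *For every $K>4$ there are two twice continuously differentiable families $P_t$ and $P_t'$, $t\in[0,1]^3$, on five points, with all probabilities at least $1/10$, such that*
$$\mathrm{KL}(P_s,P_t)\asymp\mathrm{KL}(P_s',P_t')\ge c|s-t|^K\quad\text{for all }s,t,$$
*and whose risks satisfy, for all $q$ and $d$,*
$$\mathcal R_n'\asymp n^{-q/(Kq+d)},\qquad \mathcal R_n\ge cn^{-q/(Kq+d(K+4)/8)}.$$
*The families are polynomial in $t$ when $K$ is an even integer.*

PROOF. Put $\tau=t_3^{K/2}$ and
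$$\mu(t)=(t_1^2+\tau,\ t_2^2+\tau,\ t_1t_2,\ 0),\qquad\mu'(t)=(t_1^2,\ t_2^2,\ t_1t_2,\ \tau).$$
Let $P_t$ give mass $(1+\mu_y(t))/10$ to $y=1,\dots,4$ and the rest to $0$. Define $P_t'$ in the same way from $\mu'$. For these laws and their mixtures, $\mathrm{KL}$, $\chi^2$ and $H^2$ are all equivalent to the squared Euclidean distance.

Take two parameters $t,\tilde t$. Put $v=(t_1,t_2)^\top$ and $E=vv^\top-\tilde v\tilde v^\top$. This matrix has one nonnegative and one nonpositive eigenvalue, so
$$\|E+(\tau-\tilde\tau)\mathrm{Id}\|\asymp\|E\|+|\tau-\tilde\tau|.$$
This is the equivalence of the informations. The lower bound for them follows from $|\tau-\tilde\tau|\ge|t_3-\tilde t_3|^{K/2}$ and
$$2\operatorname{tr}E^2\ge|v-\tilde v|^2|v+\tilde v|^2\ge|v-\tilde v|^4.$$

An average of $\mu'$ over a ball of radius $a$ about $t$ has the form $(\bar v\bar v^\top+O(a^2),\ \bar t_3^{K/2})$, with $|\bar v-v|\le a$ and $|\bar t_3-t_3|\le a$. Use the first block if $|v-\tilde v|\ge|t-\tilde t|/2$, and the second otherwise. This gives (3) for $P'$, and so the upper bound for $\mathcal R_n'$. The matching lower bound is Assouad's lemma with $v=0$, $t_3\in\{0,cb^q\phi_Q\}$ and $b\asymp n^{-1/(Kq+d)}$.

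For the family $P$, take $b\asymp n^{-1/(Kq+d(K+4)/8)}$, $b'\asymp b^{K/4}$, $\varepsilon=cb^q$ and $\beta=(\varepsilon\phi_Q)^{K/4}$. On each cube compare
$$\theta_0=(\beta/\sqrt2,\ \beta/\sqrt2,\ \varepsilon\phi_Q)\quad\text{with}\quad\theta_1=(\beta(1+\xi),\ \beta(1-\xi),\ 0).$$
Since $\varepsilon^{K/4}$ is a small multiple of $b'^q$, all the resulting functions are in $\Theta$. Also
$$\mathbb E\mu(\theta_1)=\beta^2(3/2,\,3/2,\,1/2,\,0)=\mu(\theta_0).$$
Lemma 1 applies with $\delta^2\le C\varepsilon^K$ and gives $\chi^2\le1$ for small $c$. Assouad's lemma gives $\mathcal R_n\ge c\varepsilon$. □

REMARK 1. The lower bound of Yatracos (1988, Theorem 1) uses only pairwise informations. Hence no choice of least favorable set makes it sharp for the family $P$.

**3. Finite mixtures. The results.** Fix $k\ge2$. From now on $t=(w_1,\dots,w_k,u_1,\dots,u_k)$, with $w$ in the simplex and $u_i\in[0,1]$. The density of $P_t$ is $\sum_iw_if(y|u_i)$. The loss $\rho$ is the Wasserstein distance between the mixing distributions $G=\sum_iw_i\delta_{u_i}$, that is, the $L_1$ distance between their distribution functions. We use two conditions on the kernel.

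(M1) There are statistics $Z_0=1,Z_1,\dots,Z_{2k-1}$ with $\mathbb E_uZ_j(Y)=u^j$, whose moments of each order are bounded in $u$.

(M2) On some subinterval, $f$ is $2k-1$ times continuously differentiable in $u$, and $\int\sup_u|\partial_u^{2k-1}f|^2/\inf_uf\,d\nu<\infty$, with $u$ ranging over that subinterval.

The first proposition does not involve mixtures. Its matrix $A$ may be indefinite, singular or zero.

PROPOSITION 1. *Let $q>d/4$. Observe a Poisson process on $[0,1]^d$ with intensity $Ng$, where $N$ is known and $g_0^{-1}\le g\le g_0$. Let a point at $x$ carry an independent mark $(\mathbf A,\mathbf h)$, consisting of a real symmetric $k\times k$ matrix and a real vector, with means $A(x),h(x)$ and with moments of each order bounded in $x$. Suppose that*
$$A(x)p(x)=h(x),\qquad\|A\|_{(q)}\le L',\qquad\|p\|_{(q)}\le L'.$$
*Then for each $s\ge1$ there is an estimate $\hat\psi$ of $\psi=\int h^\top p\,g\,dx$, depending only on the data, $N$ and the stated bounds, such that $\mathbb E|\hat\psi-\psi|^s\le CN^{-s/2}$ for $N\ge C$.*

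PROOF. The number $-\psi$ is the stationary value of $\int(v^\top Av-2h^\top v)g$. We eliminate $v$ one scale at a time, with an imaginary penalty, and correct the bias after each elimination.

*Step 1: Scales and norms.* Choose $\tau\in(0,1/2]$ with $1/2+3\tau\le2q/d$, and an integer $D\ge3/\tau$. We may assume $s\ge D+1$. Let $\ell$ be a large integer and $M=\ell^d$. Until the last paragraph of the proof, the constants $C$ do not depend on $\ell$, $N$ or the level.

The cells of level $j\ge1$ are the $M^j$ cubes of side $\ell^{-j}$. Put
$$\eta_j=N^{-1/2}\{(D+1)M\}^{j/2},\qquad\lambda_j=N^{-1/2}M^{(1/2+2\tau)j},$$
and let $J$ be the first level with $\lambda_J\ge1$. For large $\ell$, and then large $N$,
$$\eta_j\le M^{-\tau j}\lambda_j,\qquad\eta_J\le1,\qquad\ell^{-2qJ}\le N^{-1/2}.\tag{4}$$

For a cell $I$ of level $j$ with center $x_I$, let $V_I$ be the space of $\mathbb C^k$-valued polynomials $v=\sum_{|\alpha|<q}v_\alpha\{\ell^j(x-x_I)\}^\alpha$, with the norm
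$$|v|_I^2=|v_0|^2+4^j\sum_{\alpha\ne0}|v_\alpha|^2.$$
Then $\sup_I|v|\le C|v|_I$ and $|v|_I\le C2^j\sup_I|v|$. Let $p_I$ be the projection of $p$ on $V_I$ in $L_2(I,g)$. Taylor's theorem and the equivalence of norms give $\sup_I|p-p_I|\le C\ell^{-jq}$ and $|p_I|_I\le C$.

For $w=(t,v)\in\mathbb C\oplus V_I$, put $\|w\|_I=|t|+|v-tp_I|_I$. This norm is used only in the analysis. It is uniformly equivalent to $(|t|^2+|v|_I^2)^{1/2}$.

Restriction to a child $I'$ of $I$ changes $v_0$ by at most $C2^{-j}|v|_I$. It multiplies the Euclidean norm of the other coefficients by at most $C/\ell\le1/2$. Also $|p_I-p_{I'}|_{I'}\le C2^j\ell^{-jq}$. Therefore
$$\|w\|_{I'}\le(1+C2^{-j})\|w\|_I.\tag{5}$$

*Step 2: The elimination.* Identify quadratic forms on $\mathbb C\oplus V_I$ with complex symmetric matrices in a real orthonormal basis. Call $B$ admissible if its block $B^\circ$ on $V_I$ has nonnegative definite imaginary part. At level $j$, let $R=(B^\circ+\mathrm i\lambda_j)^{-1}$, extended by zero, so that $\|R\|\le1/\lambda_j$. Put
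$$U=\mathrm{Id}-RB,\qquad\Phi_j(B)=B-BRB.$$
The function $e\mapsto B(w+e)+\mathrm i\lambda_je^\top e$ on $V_I$ has a unique stationary point, at $w+e=Uw$, with value $\Phi_j(B)(w)$. On $V_I$ we have $U=\mathrm i\lambda_jR$, which is a contraction. Moreover $\Phi_j(B)^\circ=\mathrm i\lambda_j+\lambda_j^2R$, so $\Phi_j(B)$ is admissible.

For $I$ of level $J$, define
$$B_I(t,v)=|I|^{-1}\int_I(v^\top Av-2t\,h^\top v)\,g\,dx.$$
For $I$ of level $j-1$, let $B_I(w)$ be the average of $\Phi_j(B_{I'})(w)$ over its children. All these forms are admissible. Write $U_I$ for the matrix $U$ belonging to $B_I$, and $\psi_I=|I|^{-1}\int_Ih^\top p\,g$. We claim that for $I$ of level $j$ and $w=(1,v)$,
$$|\Phi_j(B_I)(w)+\psi_I|+\lambda_j\|U_Iw-(1,p_I)\|_I^2\le C(\lambda_1+\lambda_j|v-p_I|_I^2).\tag{6}$$

For $j\le l\le J$, let $e_l$ be a function on $I$ that belongs to $V_{I'}$ on each cell $I'\subset I$ of level $l$. Let $\|e_l\|^2$ and $e_l^\top e_l$ be the averages of the corresponding quantities over these cells. Unwinding the recursion shows that $\Phi_j(B_I)(w)+\psi_I$ is the stationary value of
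$$|I|^{-1}\int_I\Big(v+\sum_le_l-p\Big)^\top A\Big(v+\sum_le_l-p\Big)g\,dx+\mathrm i\sum_l\lambda_le_l^\top e_l,\tag{7}$$
and that $U_Iw=w+e_j$ at the stationary point.

Let $p_l$ equal $p_{I'}$ on each cell $I'$ of level $l$. Put $e_j^*=p_I-v$, $e_l^*=p_l-p_{l-1}$ for $l>j$, and $e=e^*+f$. In real coordinates orthonormal for $\sum_l\lambda_l\|f_l\|^2$, expression (7) becomes
$$\gamma_0+2\gamma^\top f+f^\top(S+\mathrm i)f,$$
with $S$ real and symmetric. Its stationary point has norm at most $|\gamma|$, and its stationary value has modulus at most $|\gamma_0|+|\gamma|^2$. It is therefore enough to bound $|\gamma_0|+|\gamma|^2$ by the right side of (6).

The penalty contributes at most a constant times
$$\sum_l\lambda_l\|e_l^*\|^2\le\lambda_j|v-p_I|_I^2+C\lambda_1\sum_{l\ge2}(4M^{-\tau})^{l-1}.$$
The integral contributes at most $C\ell^{-2qJ}\le C\lambda_1$ to $|\gamma_0|$.

It remains to bound the contribution of the integral to $\gamma$. On a cell of level $J$ inside a cell $I'$ of level $l$, the function $Af_l$ is within $C\ell^{-(J-l)q}|f_l|_{I'}$ of a polynomial of degree less than $q$. Such polynomials are orthogonal to $p_J-p$ in $L_2(g)$ on that cell. Hence
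$$\Big||I|^{-1}\int_If_l^\top A(p_J-p)g\,dx\Big|\le C\ell^{-qJ}\ell^{-(J-l)q}\|f_l\|.$$
The contribution to $|\gamma|^2$ is thus at most
$$C\ell^{-2qJ}\sum_l\ell^{-2q(J-l)}/\lambda_l\le C\ell^{-2qJ}/\lambda_J\le C\lambda_1.$$
This proves (6).

Take $v=p_I$ in (6), and recall that $U_I$ is a contraction on $V_I$. Since $(\lambda_1/\lambda_j)^{1/2}\le C2^{-j}$, we get, for all $w$,
$$\|U_Iw\|_I\le(1+C2^{-j})\|w\|_I.\tag{8}$$
In particular, for a known constant $C_0$, the form $B_I$ belongs to the closed set $\mathcal K_j$ of admissible forms with $\|U\|\le C_0$.

*Step 3: One bias correction.* Drop the index $j$. Let $B,B_0\in\mathcal K$ and $E=B-B_0$, and let $R_0,U_0$ belong to $B_0$. The resolvent identities $R=R_0-R_0ER=R_0-RER_0$ give
$$U=(\mathrm{Id}-RE)U_0,\qquad\Phi(B)-\Phi(B_0)=U_0^\top EU=U_0^\top(E-ERE)U_0.\tag{9}$$
By iteration they also give
$$\Big\|E-ERE-\sum_{l=1}^DE(-R_0E)^{l-1}\Big\|\le\|E\|^{D+1}\lambda^{-D}.\tag{10}$$

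Now let $\hat B^{(0)},\dots,\hat B^{(D)}$ be independent copies of an estimate $\hat B$ of $B$. Let $B_0$ be a measurably chosen point of $\mathcal K$ nearest to $\hat B^{(0)}$, and put $E_l=\hat B^{(l)}-B_0$. Form
$$\Phi(B_0)+U_0^\top\Big[E_1+\mathbf 1\{\max_{1\le l\le D}\|E_l\|\le\lambda\}\sum_{l=2}^DE_1(-R_0E_2)\cdots(-R_0E_l)\Big]U_0.$$
Let $\hat\Phi$ be the symmetric part of its average over the cyclic permutations of the copies.

Put $\delta=\max_l\|\hat B^{(l)}-B\|$, and let $\bar E$ be the mean of the $D+1$ errors $\hat B^{(l)}-B$. We have $\|E\|\le2\delta$ and $\|E_l\|\le3\delta$. So (9) gives
$$\|\hat\Phi-\Phi(B)\|\le C\delta,\qquad\|\hat\Phi-\Phi(B)-U^\top\bar EU\|\le C\delta^2/\lambda.\tag{11}$$

Removing the indicator changes the estimate by at most $C\delta^{D+1}\lambda^{-D}$. Once it is removed, conditional expectation given $\hat B^{(0)}$ replaces each $E_l$ by $E+\mathbb E\hat B-B$. By (10), if $\mathbb E\|\hat B-B\|^s\le\lambda^s$, then
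$$\|\mathbb E\hat\Phi-\Phi(B)\|\le C\|\mathbb E\hat B-B\|+C\lambda^{-D}\,\mathbb E\delta^{D+1}.\tag{12}$$

*Step 4: The recursion.* At level $j$, we compute $\hat B_I$ from a Poisson process on $I$ with intensity $N(D+1)^{-j}g$. At level $J$, take the unbiased estimate
$$\hat B_I(t,v)=\eta_J^2\sum_{X\in I}\{v(X)^\top\mathbf Av(X)-2t\,\mathbf h^\top v(X)\}.$$
At level $j-1$, split the process at random into $D+1$ independent processes. Compute $\hat\Phi_{I'}$ by Step 3 for each child $I'$, and average. The $M$ terms of this average are independent.

With maxima over the cells of level $j$, define
$$\sigma_j=\eta_j^{-1}\max_I\sup_{\|w\|_I\le1}\{\operatorname{Var}\hat B_I(w)\}^{1/2},$$
$$\mu_j=\eta_j^{-1}\max_I(\mathbb E\|\hat B_I-B_I\|^s)^{1/s},\qquad\beta_j=N^{1/2}\max_I\|\mathbb E\hat B_I-B_I\|.$$
Rosenthal's inequality bounds the $L_s$ norm of a sum of independent centered variables $W_l$ by $C\{(\sum\|W_l\|_2^2)^{1/2}+(\sum\|W_l\|_s^s)^{1/s}\}$. Since $\eta_J\le1$, it gives $\sigma_J,\mu_J\le C$. Also $\beta_J=0$. As long as $\mu_j\le M^\tau$, we have
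$$\begin{aligned}
\sigma_{j-1}&\le(1+C2^{-j})\sigma_j+C\mu_j^2M^{-\tau j},\\
\beta_{j-1}&\le C\beta_j+C\mu_j^{D+1}M^{-2j},\\
\mu_{j-1}&\le C\sigma_{j-1}+CM^{1/s-1/2}\mu_j+\beta_{j-1}.
\end{aligned}$$

The first line uses (4), (5), (8) and the second part of (11). The linear term there is averaged over $D+1$ copies and $M$ children, which gives exactly the factor $\eta_{j-1}/\eta_j$. The second line uses (12) and $N^{1/2}\eta_jM^{-\tau Dj}\le M^{-2j}$. The third is Rosenthal's inequality for each matrix entry, with the first part of (11).

Put $\sigma^*=(C+1)\prod_{j\ge1}(1+C2^{-j})$ and $\mu^*=2(C\sigma^*+1)$. Neither depends on $\ell$. Fix $\ell$ so large that
$$C\mu^{*2}\sum_{j\ge1}M^{-\tau j}\le1,\quad C+C(\mu^*)^{D+1}\le M,\quad CM^{1/s-1/2}\le\tfrac12,\quad\mu^*\le M^\tau.$$
Downward induction gives $\sigma_j\le\sigma^*$, $\beta_j\le M^{-j}$ and $\mu_j\le\mu^*$ at every level.

Finally, let $-\hat\psi$ be the real part of the average of $\hat\Phi_I(1,0)$ over the cells of level 1. By (6) with $v=0$, and by (11), its $L_s$ error is at most $C(\lambda_1+\eta_1)$. As $\ell$ is now fixed, this is $O(N^{-1/2})$. □

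We next show that a few Stieltjes transforms control the Wasserstein distance. Fix a cube $Q$ of side $b$, rescale it to unit size, and put $\varepsilon=b^q$. For $\theta\in\Theta$, write
$$s_\theta(x,z)=\sum_{i=1}^k\frac{w_i(x)}{z-u_i(x)}.$$

DEFINITION. Fix constants $c_1,C_1$ and a partition of $Q$ into $\kappa^d$ equal subcubes. A *probe* is a triple $(\Delta,z,Q')$, where $\Delta\in[\varepsilon,1]$ is a power of 2, $z$ is a polynomial of degree less than $q$ with coefficients in $c_1\Delta\mathbb Z$, and $Q'$ is one of the subcubes. The probe *fits* $\theta$ if:

(i) $\|\Delta/(z-u_i)\|_{(q)}\le C_1$ on $Q'$ for every $i$;

(ii) $\sup_Q|z-u_i|\le C_1\Delta$ for at least one $i$.

By (ii), a bounded number of probes with a given $\Delta$ fit a given $\theta$.

PROPOSITION 2. *There are $c_1,C_1,\kappa,C_2$, depending only on $k,q,d,L$, with the following property. If $\theta,\vartheta\in\Theta$ and $W=\sup_Q\rho(\theta,\vartheta)\ge C_2\varepsilon$, then some probe fits both, and $s_\theta(x,z(x))-s_\vartheta(x,z(x))$ has constant sign and modulus at least $cW/\Delta^2$ on $Q'$.*

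PROOF. List the atoms of both mixtures as $u_1,\dots,u_{2k}$. Give them signed weights $\omega_i$, nonnegative for $\theta$ and nonpositive for $\vartheta$. For a nonempty proper set $S$ of indices let $\omega_S=\sum_{i\in S}\omega_i$, and put
$$\Omega=\max_S\Big\{|\omega_S|\min_{i\in S,\,j\notin S}|u_i-u_j|\Big\}.$$
Summing over the gaps between consecutive atoms gives $\rho(\theta,\vartheta)\le2k\Omega$.

Let $\bar u_i,\bar\omega_i$ be the polynomials of (F1). Substituting them changes $\Omega$ by at most $C\varepsilon$. Apply (F3) to all $\bar\omega_S$ and $\bar u_i-\bar u_j$. For large $C_2$, we obtain a point $x_1$ with
$$\Omega(x_1)\ge cW,\qquad\sup_Q|\bar u_i-\bar u_j|\le C|\bar u_i(x_1)-\bar u_j(x_1)|.\tag{13}$$

We first work at $x_1$. Let $\delta$ be the separation of a set that attains $\Omega$. Then $cW\le\delta\le1$. Let $\Delta$ be the power of 2 in $(\delta/2,\delta]$. Divide the atoms into clusters by cutting every gap of length at least $\delta$. The maximizing set is a union of clusters, so some cluster $S$ has $|\omega_S|\delta\ge\Omega/(2k)$. Its convex hull $[S]$ has length at most $2k\delta$.

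Each of the two mixtures has an atom within $5k^2\delta$ of $[S]$. Otherwise all the atoms within that distance belong to one mixture. On each side of $[S]$, within that distance, there is then an empty interval of length at least $5k\delta/2$. The atoms between these two intervals carry signed mass of modulus at least $|\omega_S|$. They would give a value of at least $5\Omega/4$ in the definition of $\Omega$, a contradiction.

Let $\mathcal L$ be the contour in $\mathbb C$ at distance $\delta/2$ from $[S]$. Let $I$ be the real interval from $\delta/4$ to $\delta/2$ to the right of $[S]$. On $\mathcal L\cup I$,
$$|\zeta-u_i|\asymp d_i:=\delta+\operatorname{dist}(u_i,[S]).$$
Write $s(\zeta)=\sum_i\omega_i/(\zeta-u_i)=P(\zeta)/\prod_i(\zeta-u_i)$, with $\deg P<2k$. The residue theorem gives $|\omega_S|\le C\delta\max_{\mathcal L}|s|$. The equivalence of norms gives $\max_{\mathcal L}|P|\le C\max_I|P|$. By (F2), there is an interval $I'\subset I$ of length $c\delta$ on which
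$$|s|\ge cW/\Delta^2.\tag{14}$$

Now let $x$ vary, keeping the numbers $d_i$ fixed. Take $i_0\in S$, and add a constant to $\bar u_{i_0}$ so that its value at $x_1$ is the midpoint of $I'$. Round the coefficients to $c_1\Delta\mathbb Z$ and call the result $z$. For small $c_1$, we have $z(x_1)\in I'$.

By (13) and (F1), $\|z-u_i\|_{(q)}\le Cd_i$ for every $i$. This gives (ii) for both mixtures. Since also $|z(x_1)-u_i(x_1)|\ge cd_i$, there is a cube $Q_1\subset Q$ of constant side, containing $x_1$, on which $|z-u_i|\asymp d_i$. Hence $\|d_i/(z-u_i)\|_{(q)}\le C$ on $Q_1$, which gives (i) on every subcube of $Q_1$.

For large $C_2$, also $|z-\bar u_i|\asymp d_i$ on $Q_1$. There $s_\theta-s_\vartheta$ differs by at most $C\varepsilon/\Delta^2$ from
$$\sum_i\frac{\bar\omega_i}{z-\bar u_i}=\frac{\bar P}{\prod_i(z-\bar u_i)},$$
where $\bar P$ is a polynomial in $x$ of bounded degree. By (F2), $\bar P$ has constant sign and modulus at least $|\bar P(x_1)|/2$ on a subcube of $Q_1$ of constant side. For large $\kappa$ this subcube contains one of the cubes $Q'$. The conclusion follows from (14) when $C_2$ is large. □

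THEOREM 3. *Let $k\ge2$ and $1\le r<\infty$. If (M1) holds and $q>d/4$, then*
$$\mathcal R_n\le Cn^{-q/((4k-2)q+d)}.$$
*If (M2) holds, then $\mathcal R_n\ge cn^{-q/((4k-2)q+d)}$ for every $q>0$.*

PROOF. Use cubes of side $b\asymp n^{-1/((4k-2)q+d)}$ and put $\varepsilon=b^q$.

For the upper bound, keep a Poisson number of observations with mean $n/2$. This number exceeds $n$ with probability at most $e^{-cn}$, and $\rho\le1$, so we may assume that the sample is a Poisson process. Fix a cube $Q$. Each subcube $Q'$, rescaled to unit size, carries a process with intensity $Ng$, where
$$N=\tfrac n2(b/\kappa)^d\asymp\varepsilon^{-(4k-2)}.$$

For a probe $\pi=(\Delta,z,Q')$, attach to each observation in $Q'$ the mark
$$\mathbf A_{jl}=z(X)Z_{j+l}(Y)-Z_{j+l+1}(Y),\qquad\mathbf h_j=\Delta^kZ_j(Y),\qquad0\le j,l<k.$$
Let $\hat\psi_\pi$ be the estimate of Proposition 1 computed from these marks.

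Suppose that $\pi$ fits the true $\theta$, whose mixing distribution at $x$ we denote by $G_x$. Let $p(x)$ be the coefficient vector of the polynomial
$$p_x(u)=\Delta^k\sum_{j=1}^k\frac{\prod_{i<j}(u-u_i(x))}{\prod_{i\le j}(z(x)-u_i(x))}.$$
By Newton's interpolation formula, $p_x(u)=\Delta^k/(z(x)-u)$ at every atom of $G_x$, whether or not the atoms are distinct. Therefore
$$(Ap)_j=\int u^j(z-u)p_x(u)\,dG_x(u)=h_j,\qquad h^\top p=\Delta^{2k}s_\theta(x,z(x)).$$
The norms $\|p\|_{(q)}$ and $\|A\|_{(q)}$ are bounded, by (i) and (ii). So Proposition 1 applies.

For $\vartheta\in\Theta$, define
$$\Gamma(\vartheta)=\max_{\pi\text{ fits }\vartheta}\Delta^{2-2k}\Big|\hat\psi_\pi-\frac{\Delta^{2k}}N\sum_{X_i\in Q'}s_\vartheta(X_i,z(X_i))\Big|,$$
an empty maximum being zero. On $Q$, let $\hat\theta$ minimize $\Gamma$ to within $\varepsilon$. It can be chosen measurably: only finitely many sets of fitting probes occur, and for each we may use a countable dense set of the corresponding $\vartheta$.

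At $\vartheta=\theta$, the second term inside the modulus is a normalized Poisson sum of bounded variables. Its mean is the target of $\hat\psi_\pi$. So both terms have $L_r$ error $O(N^{-1/2})$. Summing over the bounded number of probes for each dyadic $\Delta\ge\varepsilon$, we get
$$\{\mathbb E\Gamma(\theta)^r\}^{1/r}\le CN^{-1/2}\sum_\Delta\Delta^{2-2k}\le C\varepsilon^{2k-1}\varepsilon^{2-2k}=C\varepsilon.$$

Outside an event of probability $Ce^{-cN}$, every $Q'$ contains at least $N/(2g_0)$ points. If then $W=\sup_Q\rho(\hat\theta,\theta)\ge C_2\varepsilon$, the probe of Proposition 2 gives
$$cW\le\Gamma(\theta)+\Gamma(\hat\theta)\le2\Gamma(\theta)+\varepsilon.$$
Hence $\mathbb EW^r\le C\varepsilon^r$. Averaging over the cubes proves the upper bound.

For the lower bound, take $u_0$ inside the interval of (M2) and put
$$G^t=2^{2-2k}\sum_{j\text{ even}}\binom{2k-1}{j}\delta_{u_0+t(2j-2k+1)}.$$
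This distribution has $k$ components, with weights free of $t$. The distribution $G^{-t}$ is the corresponding sum over odd $j$. So their Wasserstein distance is at least $2|t|$, and $G^t-G^{-t}$ is a multiple of a finite difference of order $2k-1$. By (M2), the two laws of $Y$ have $\mathrm{KL}\le\chi^2\le C|t|^{4k-2}$ for small $t$. Apply Assouad's lemma with $t=\pm c\varepsilon\phi_Q(x)$. Its conditions hold for small $c$, since $nb^d\varepsilon^{4k-2}\asymp1$. □

EXAMPLE 1. After an affine change of parameter, (M1) and (M2) hold on compact intervals of means for the normal kernel with known variance, the Poisson kernel and the exponential kernel. They also hold for the binomial kernel with at least $2k-1$ trials. The $Z_j$ come from Hermite polynomials for the normal, powers for the exponential, and factorial powers for the other two. In each case the minimax rate for $q>d/4$ is (2).

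THEOREM 4. *For the binomial kernel with $2k-1$ trials and every $q>0$,*
$$\mathcal R_n\ge cn^{-4q/((2k-3)(4q+d))}.$$
*This exceeds (2) by a power of $n$ when $q<\dfrac d4\cdot\dfrac{2k-7}{2k+1}$. Thus for every $q<d/4$, the upper bound of Theorem 3 fails for all large $k$.*

PROOF. Take $\xi$ on $Q=[0,1]^d$ with $b'\asymp n^{-2/(4q+d)}$. Put $a=cb'^q$ and $\varepsilon=a^{2/(2k-3)}$. Let $G_x$ give mass $1/k$ to each of the points
$$\tfrac14+\varepsilon,\ \dots,\ \tfrac14+(k-1)\varepsilon,\qquad\tfrac34+a\xi(x).$$
For small $c$, this defines a random element of $\Theta$. Its mean $\bar G$ does not depend on $x$.

By Gauss quadrature, some distribution $G^0$ with $k$ atoms in $[0,1]$ has the same first $2k-1$ moments as $\bar G$. It therefore gives the same law of $Y$. Lemma 1, with $\delta\le Ca$, shows for small $c$ that $\chi^2\le1$ between the prior $G_x$ and the constant $G^0$.

By Assouad's lemma with one cube, it remains to show that $G^0$ is at Wasserstein distance at least $c'\varepsilon$ from every value of $G_x$. Suppose not, with $kc'<1/2$ and $n$ large. Then the atoms $v_1,\dots,v_k$ of $G^0$ lie within $kc'\varepsilon$ of the respective atoms of $G_x$. The polynomial
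$$P(u)=(u-v_1)\prod_{i=2}^k(u-v_i)^2$$
has degree $2k-1$ and vanishes on the support of $G^0$. So $\int P\,d\bar G=0$.

The part of this integral near $3/4$ is at least $k^{-1}4^{3-2k}a^2/2$, because $\operatorname{Var}\xi=1/2$. The part near $1/4$ has modulus at most $kc'\varepsilon(k\varepsilon)^{2k-4}=c'k^{2k-3}a^2$. For small $c'$ this is a contradiction. □

REMARK 2. The proof of Theorem 3 bounds the $r$th moment of the largest error on each cube. So the upper bound (2) also holds for the error at any fixed point $x$, including points where components cross.

REMARK 3. We have not determined the exact rate for $q\le d/4$. Theorem 4 uses the fact that a binomial response reveals only $2k-1$ moments, and (2) may remain valid below $d/4$ for the normal kernel. No claim is made about the cost of computing the estimates.
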